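# Certification with Counterexamples is Hard for Constant-Depth Circuits without an Extra Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled examples alone cannot efficiently certify that an overparametrized circuit equals its target. We ask what changes when the learner may choose inputs adaptively and submit hypotheses to a verifier that returns counterexamples. For $\mathrm{AC}^0$ targets of depth $d$, polynomially many queries suffice with polynomial-size hypotheses of depth $d+1$. We prove that the extra layer is necessary for every $d\ge3$. At depth $d$, hypotheses of size $n^k$ force $2^{n^{\Omega(1/k)}}$ queries, and a budget of $n^k$ queries forces hypotheses of size $2^{n^{\Omega(1/k)}}$. Both bounds are unconditional and hold for randomized learners with unlimited computation. The proof uses expander codes to construct total functions that need large circuits, although every moderately sized sample of them is fitted by a linear-size circuit of the same depth. For polynomial-size circuits of unrestricted depth, we show that $k$-fold overparametrization gives query complexity $2^{\Theta(n/k)}$, up to polynomial factors.

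## 1 Introduction

A model can pass a large test suite and still compute the wrong function. Back de Luca and Fountoulakis [7] quantify this for circuits and Transformers: after a slight enlargement of the hypothesis class, every target needs exponentially many examples to certify. They ask which stronger protocols avoid this barrier, and propose counterexamples from a trusted verifier.

Their construction does not survive such a verifier. Its wrong hypotheses are small modifications of one circuit in the class, and submitting that circuit exposes the modification at once. Overparametrization now helps the learner, because a larger hypothesis can aggregate many candidates. The question becomes how much larger than the target a hypothesis must be for a short interaction to end in a certified model.

**Contributions.**

1. For $\mathrm{AC}^0$ circuits of any depth $d\ge3$, no polynomial increase in size is enough (Theorem 4.1). Learning targets of size $n$ with $Q\ge n$ queries and depth-$d$ hypotheses of size $S\ge n$ requires both
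$$\log S\cdot\log\log Q=\Omega(\log^2n)\qquad\text{and}\qquad\log Q\cdot\log\log S=\Omega(\log^2n).$$
If either resource is polynomial, the other is $2^{n^{\Omega(1)}}$. The least hypothesis depth for polynomial-query learning is therefore exactly $d+1$.

2. For polynomial-size circuits of unrestricted depth, the overparametrization factor needed for polynomially many queries is $\Theta(n/\log n)$ (Theorem 4.2). The lower bound depends only on the description length of the hypotheses, so it also applies when they are finite-precision Transformers.

## 2 Related work

Our protocol is Angluin's exact learning with membership and equivalence queries [3]. Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [13] and Hegedűs [11] characterize its query complexity by certificates of non-membership in the class. Proposition 4.1 is a distributional form of their adversary. Bshouty, Cleve, Gavaldà, Kannan and Tamon [6] learn DNFs with depth-three hypotheses, and general circuits with moderately larger circuits, by aggregating random consistent candidates. All our upper bounds use their method. The new results are the lower bounds.

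The closest lower bounds concern depth two. Angluin [4] rules out polynomial proper learning of DNFs from equivalence queries alone, and Hellerstein, Kletenik, Sellie and Servedio [12] give the size–query tradeoff in that model. Our random terms come from these arguments. Hellerstein and Raghavan [14] allow membership queries but only a limited increase in size. For $d\ge3$, we know of no earlier superpolynomial query bound against depth-$d$ hypotheses of arbitrary polynomial size.

On the circuit side, we build on lower bounds for approximate counting by Santha [18] and Viola [20], Ko's relativized separations of probabilistic hierarchies [15], and the top-down method of Håstad, Jukna and Pudlák [10]. Approximate counting is a promise problem, and a learner with membership queries can ask about inputs outside the promise. The main work here is to enforce the promise by local constraints while keeping it hard for depth three. We use expander codes [8, 19] and a repair process in the spirit of closure arguments in proof complexity [1]. The passage to larger depth adapts Håstad's block restrictions [9], with Razborov's encoding proof of the switching lemma as presented by Beame [5].

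## 3 Preliminaries and notation

Logarithms are base two. We write $|x|$ for Hamming weight and $1_B$ for the indicator vector of $B$. The composition $F\circ G$ replaces each input of $F$ by a copy of $G$ on fresh variables.

**Circuit classes.** As in [7], $\mathrm{AC}^0_{d,s}$ contains the $n$-input functions computed in depth at most $d$ by at most $s$ unbounded-fan-in AND/OR gates over literals. The class $\mathrm{TC}^0_{d,s}$ uses threshold gates with integer weights. The class $\mathrm{SIZE}_s$ uses at most $s$ AND, OR and NOT gates of fan-in at most two. A $c$-CNF or $c$-DNF has at most $c$ literals in each clause or term.

**Learning with a verifier.** A $(\mathcal C,\mathcal H)$-learner has two ways to query an unknown target $f^\star\in\mathcal C$. A membership query returns $f^\star(x)$ for a chosen $x$. An equivalence query submits $h\in\mathcal H$ to a verifier, which either certifies $h=f^\star$ or returns an input where they differ. For every target and every truthful verifier, the learner must output $h\in\mathcal H$ equal to $f^\star$ with probability at least $1/2$. We count only queries.

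## 4 Certification hardness with counterexamples

### 4.1 Proof idea: decoys and deceivers

The adversary answers according to a function that the learner cannot represent, so every hypothesis has a counterexample. The answers remain truthful as long as some legitimate target agrees with all of them.

Call $f:\{0,1\}^n\to\{0,1\}$ an *$\varepsilon$-decoy for $\mathcal C$* if there is a distribution over $g\in\mathcal C$ with
$$\Pr_g[g(x)\ne f(x)]\le\varepsilon\qquad\text{for every }x.$$
Borrowing the term from [7], we call these functions $g$ *deceivers*.

**Proposition 4.1 (Decoy principle).** *Suppose $f\notin\mathcal H$ is an $\varepsilon$-decoy for $\mathcal C$. Then any set of fewer than $1/\varepsilon$ examples labeled by $f$ is consistent with a member of $\mathcal C$. Moreover, every $(\mathcal C,\mathcal H)$-learner with $Q$ queries has $Q+1\ge1/(2\varepsilon)$.*

The proof is in Appendix A.

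### 4.2 Constant-depth circuits

**Theorem 4.1 (Same-depth hardness in $\mathrm{AC}^0$).** *For every $d\ge3$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$. Suppose $S,Q\ge n$ and*
$$\min\{\log S\cdot\log\log Q,\ \log Q\cdot\log\log S\}\le\gamma\log^2n.$$
*Then some $f\notin\mathrm{AC}^0_{d,S}$ is a $Q^{-2}$-decoy for $\mathrm{AC}^0_{d,n}$. Consequently, there is no $(\mathrm{AC}^0_{d,n},\mathrm{AC}^0_{d,S})$-learner with $Q$ queries.*

For every fixed $k\ge1$, the theorem excludes each of the following budgets.

| Hypothesis size $S$ | Queries $Q$ |
|---|---|
| $n^k$ | $2^{n^{\gamma/k}}$ |
| $2^{n^{\gamma/k}}$ | $n^k$ |
| $n^{\gamma\log n/(2\log\log n)}$ | $n^{\gamma\log n/(2\log\log n)}$ |

*Proof sketch.* Group the parity checks of an expander code into blocks. Call a word *valid* if it violates at most one check in each block. A constant-width DNF recognizes invalid words, and expansion forces every valid word to be either very light or heavy. We use two total functions. Both accept all invalid words. Among valid words, one accepts the light words and the other accepts the heavy words. Because of the weight gap, random terms compute either function with very small pointwise error.

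Small sets of coordinates cannot distinguish the two kinds of valid word, since any small part of a codeword can be repaired into a light word. This yields two lower bounds for depth-three circuits of limited bottom fan-in. A gadget of depth $d-1$ then lifts them to arbitrary depth-$d$ circuits, while the deceivers stay within depth $d$. Appendices B–D give the full proof. ∎

The theorem also has a consequence for derandomization. Randomness can be removed from constant-depth circuits at a constant cost in depth [2]. The first row shows that, for distributions over circuits, some increase in depth is unavoidable even for total functions and error $2^{-n^{\Omega(1)}}$.

### 4.3 Unrestricted circuits and Transformer hypotheses

**Theorem 4.2 (The price of limited overparametrization).** *There is $\kappa>0$ such that the following holds for large $n$, $n^2\le s\le2^{n/4}$ and $2\le k\le n$.*

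1. *If $\log|\mathcal H|\le ks\log s$, every $(\mathrm{SIZE}_s,\mathcal H)$-learner needs at least $2^{\kappa n/k}/4-1$ queries.*
2. *There is a $(\mathrm{SIZE}_s,\mathrm{SIZE}_{ks})$-learner with $2^{O(n/k)}s\log s$ queries.*

*Proof sketch.* The decoy recognizes the graph of an incompressible table. A deceiver stores only a short fingerprint of each entry. The learner submits majorities of consistent circuits. See Appendix E. ∎

Since $\log|\mathrm{SIZE}_{ks}|=O(ks\log s)$, the two exponents match. For polynomial $s\ge n^2$, polynomially many queries are possible exactly when $k=\Omega(n/\log n)$. A Transformer architecture with $P$ parameters of precision $p$ computes at most $2^{O(Pp)}$ functions. If it supplies the hypotheses of such a learner, then $Pp=\Omega(ns)$.

### 4.4 From hardness to learnability

**Proposition 4.2 (An extra layer or a threshold gate suffices).**

1. *$\mathrm{AC}^0_{d,s}$ is learnable with $O(ns(n+s))$ equivalence queries from $\mathrm{AC}^0_{d+1,O(n^2s)}$.*
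2. *Consider the circuits in $\mathrm{TC}^0_{d,s}$ whose output gate has weights and threshold of total absolute value at most $W\ge1$. They are learnable with $O(Ws(n+s)^2)$ equivalence queries from $\mathrm{TC}^0_{d,O(nW^2s)}$.*

The proof is in Appendix A. Part 1 shows that Theorem 4.1 is tight in depth. Part 2 shows that it has no analogue for threshold circuits with polynomial weights.

## 5 Conclusion and future work

A verifier removes the certification barrier only if the hypothesis class is sufficiently larger than the target class. Unrestricted circuits need a nearly linear factor in size. For $\mathrm{AC}^0$ circuits of depth at least three, one more layer is needed, and no polynomial size replaces it.

Three cases remain open. We do not know whether same-depth learning of $\mathrm{AC}^0$ is possible with both resources quasipolynomial. We do not treat threshold circuits with exponentially large output weights. Finally, Theorem 4.2 covers Transformers as hypotheses but not as targets.

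## Appendix A. Generic certification tools

**Proof of Proposition 4.1.** The first claim is a union bound. For the second, fix for each $h\in\mathcal H$ an input $x_h$ with $h(x_h)\ne f(x_h)$. Use a verifier that returns $x_h$ whenever it is a true counterexample.

Fix the learner's coins and run it for at most $Q$ queries, answering according to $f$. Collect its membership queries, the counterexamples it receives, and $x_h$ for its output $h$, if any. These are at most $Q+1$ inputs. If the target agrees with $f$ on all of them, the real run is identical and fails. A random deceiver is therefore learned with probability at most $(Q+1)\varepsilon$. Averaging over the coins gives the claim. ∎

**Lemma A.1 (Approximate halving [6]).** *Let $0<\eta<1/2$. Suppose that for every nonempty $V\subseteq\mathcal C$, some $h\in\mathcal H$ agrees with the majority of $V$ wherever that majority has share at least $1-\eta$. Then $\eta^{-1}\ln|\mathcal C|+1$ equivalence queries suffice.*

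*Proof.* Submit the hypothesis for the current set $V$ of consistent targets. At a counterexample, the correct label has share less than $1-\eta$. Thus $V$ shrinks by that factor, and it always contains the target. ∎

**Proof of Proposition 4.2.** For part 1, put $t=n+1$ and $\eta=1/(4t)$. At least half of $V$ can be represented with the same type of output gate, say OR. The other case is dual. Sample $g_{ij}$ independently and uniformly from that part, and let
$$h=\bigwedge_{i\le t}\bigvee_{j\le t}g_{ij}.$$
After merging OR gates, $h$ has depth at most $d+1$ and size $O(n^2s)$. At an input with a $(1-\eta)$-majority, each sample disagrees with the majority with probability at most $2\eta$. So $h$ disagrees with probability at most $\max\{t(2\eta)^t,(2\eta t)^t\}=2^{-n-1}$. A union bound gives the hypothesis required by Lemma A.1.

For part 2, write $g=\mathbf 1[A_g\ge0]$, where $A_g$ is the integer score of the output gate and $|A_g|\le W$. Put $\eta=1/(4W+4)$. At an input with a $(1-\eta)$-majority, the mean of $A_g+1/2$ over $V$ has the majority's sign and magnitude at least $1/2-\eta(W+1)=1/4$. By Hoeffding's inequality and a union bound, some sum of $O(nW^2)$ such shifted scores has the correct sign at all these inputs. A single output gate thresholds this sum, so the depth is unchanged.

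The counting bounds $\log|\mathrm{AC}^0_{d,s}|=O(s(n+s))$ and $\log|\mathrm{TC}^0_{d,s}|=O(s(n+s)^2)$ from [7, Appendix B.1] finish both parts. ∎

## Appendix B. Code construction

In Appendices B–D, $N$ is a sufficiently large power of $16$, and $\ell$ is a power of two with $2^{43}\le\ell\le N^{1/4}$. Put
$$\delta=2^{-36},\qquad u=\lfloor N^{1/5}\rfloor.$$
Constants are not optimized.

### B.1 Checks, blocks and the weight gap

Take eight orderings of $[N]$. Cut each into consecutive intervals of length $16$, called *checks*, and also into consecutive intervals of length $\ell$, called *blocks*. Intervals from different orderings count as different. There are $N/2$ checks and $8N/\ell$ blocks. The *checks of a block* are the $\ell/16$ checks from the same ordering that partition it.

**Lemma B.1 (Expansion).** *The orderings can be chosen so that, for both $r=16$ and $r=\ell$, every $B\subseteq[N]$ with $|B|\le2^{-24}N/r^3$ meets at least $6.5|B|$ of the intervals of length $r$.*

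*Proof.* Choose the orderings independently and uniformly. For $|B|=j$, expose the $8j$ positions of its elements one at a time. Suppose $i<j$ positions have been exposed in the current ordering. The next lands in an occupied interval with probability at most $i(r-1)/(N-i)\le jr/N$. Failure requires more than $3j/2$ such collisions. Hence some set of size $j$ fails with probability at most
$$\Bigl(\frac{eN}{j}\Bigr)^j2^{8j}\Bigl(\frac{jr}{N}\Bigr)^{3j/2}=\Bigl(256e\sqrt{jr^3/N}\Bigr)^j\le(e/16)^j.$$
The sum over $j\ge1$ and both values of $r$ is less than one. ∎

Fix such orderings. A word $x\in\{0,1\}^N$ *violates* a check if it has odd parity there. It is a *codeword* if it violates none, and *valid* if it violates at most one check of each block. A valid word is *light* if $|x|\le2N/\ell$ and *heavy* if $|x|>\delta N$. The all-ones word is a codeword.

**Lemma B.2 (Weight gap).** *Every valid word is light or heavy. If $x$ is light and $z$ is a nonzero codeword, then $x\oplus z$ is heavy.*

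*Proof.* If $|x|\le\delta N$, its support meets at least $6.5|x|$ checks, with $8|x|$ incidences in total. At least $13|x|-8|x|=5|x|$ checks meet it exactly once and are violated. A valid word violates at most $8N/\ell$ checks, which gives the first claim.

The same count shows that a nonzero codeword has weight above $\delta N$. Thus $x\oplus z$ is valid and has weight above $\delta N-2N/\ell>2N/\ell$. ∎

### B.2 Repairing part of a codeword

Fix a codeword $z$. Starting from $B=\varnothing$, grow a subset of its support by two operations.

- An *insertion* adds any element of $\operatorname{supp}(z)\setminus B$.
- A *repair* chooses a check violated by $1_B$ whose block has another violated check. It adds an element of $\operatorname{supp}(z)\setminus B$ from the chosen check.

A repair is available whenever $1_B$ is invalid, because the chosen check meets $B$ in an odd number of elements and $\operatorname{supp}(z)$ in an even number.

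**Lemma B.3 (Repair).** *Any sequence of operations with $j\le u$ insertions contains at most $3j$ repairs.*

*Proof.* Consider a shortest counterexample. It has $j\le u$ insertions and $e=3j+1$ repairs. Its final set has size $|B|\le4u+1\le2^{-24}N/\ell^3$, so Lemma B.1 applies.

Let $e_\beta$ count the repairs whose chosen check belongs to block $\beta$. Every block meeting $B$ satisfies
$$|B\cap\beta|\ge2e_\beta+1.$$
This is clear if $e_\beta=0$. Otherwise, each element added to $\beta$ changes its number of violated checks by $\pm1$. That number starts at zero, decreases at each of the $e_\beta$ repairs, and is positive just after the last one. It must therefore increase at least $e_\beta+1$ times.

Summing over the blocks that meet $B$ gives $8|B|\ge2e+6.5|B|$. Since $|B|=j+e$, this says $e\le3j$, a contradiction. ∎

### B.3 Two functions and their deceivers

Define total functions on $\{0,1\}^N$ by
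$$F_L(x)=\mathbf 1[x\text{ is invalid or light}],\qquad F_H(x)=\mathbf 1[x\text{ is invalid or heavy}].$$
Let $\mathcal D_b$ be the class of DNFs with at most $N^3$ terms, each containing at most $b$ positive literals and any number of negative literals.

**Lemma B.4 (Deceivers).**

1. *$F_L$ is a $2^{-\ell}$-decoy for $\mathcal D_{32}$.*
2. *If $\ell=N^{1/4}$ and $b$ is an integer with $10\le b\le(\log N)/72$, then $F_H$ is an $N^{-b/10}$-decoy for $\mathcal D_{\max\{32,b\}}$.*

*Proof.* A word is invalid exactly when it violates two checks of one block. This is a DNF with at most $2^{30}N^2$ terms of width $32$. Each deceiver consists of this DNF and $N$ independent random terms, so it is correct on all invalid words.

For part 1, each random term is a conjunction of $w=\lfloor\ell\ln N/16\rfloor$ negated variables, sampled uniformly with replacement. A light word satisfies it with probability at least $(1-2/\ell)^w\ge e^{-4w/\ell}\ge N^{-1/4}$. The error on a light word is thus at most $\exp(-N^{3/4})$. The error on a heavy word is at most $Ne^{-\delta w}\le N^{1-\ell/2^{41}}\le N^{-\ell/2^{43}}$. Both are at most $2^{-\ell}$ for large $N$.

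For part 2, use conjunctions of $b$ unnegated random variables. A heavy word satisfies one with probability at least $\delta^b\ge N^{-1/2}$, so its error is at most $\exp(-\sqrt N)$. The error on a light word is at most $N(2/\ell)^b\le N^{1-b/5}$. Both are at most $N^{-b/10}$. ∎

## Appendix C. Depth-three lower bounds

### C.1 Accepting the light words

**Proposition C.1.** *Let $1\le c\le u$. If $F_L$ is an OR of $R$ $c$-CNFs, then*
$$R\ge\exp\bigl(N/(2\ell^{36c})\bigr).$$

*Proof.* We construct a random light word $X$. We then show that any $c$-CNF $\varphi$ rejecting all heavy words accepts $X$ with probability at most $\exp(-N/(2\ell^{36c}))$. This suffices, because the $R$ CNFs reject all heavy words and together cover all light words.

**Step 1: the distribution.** Join two coordinates if they share a check. This graph has degree at most $120$. A *piece* is a nonempty connected set of at most $4c$ coordinates.

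Independently, give each block a *pointer* to a uniformly random one of its checks, and give each piece a fair *coin*. A piece $P$ is *active* if its coin is $1$ and every check violated by $1_P$ is pointed to. Let
$$X=\bigoplus_{P\text{ active}}1_P.$$
Any sum of active pieces violates only checks that are pointed to, so it is valid. Adding one piece changes the weight by at most $4c<\delta N-2N/\ell$. By Lemma B.2 and induction, every sum of active pieces is light.

**Step 2: finding a clause.** We reveal coins and pointers in rounds. Whenever the coin of a piece is revealed, we also reveal the pointers of all blocks meeting that piece. This determines whether the piece is active.

At the start of a round, let $Z\subseteq[N]$ be the union of the blocks with revealed pointers. Let $x_0$ be the sum of the active pieces with revealed coins, which is a light word. Suppose $|Z|<N/2$. Since there are only $N/2$ checks, some nonzero codeword $z$ vanishes on $Z$. The word $x_0\oplus z$ is heavy, so it falsifies a clause of $\varphi$. Let $T$ be the set of variables in that clause.

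**Step 3: the clause may reject $X$.** Starting from the empty set, insert the elements of $T\cap\operatorname{supp}(z)$ and repair until the word is valid. Lemma B.3 gives $B\subseteq\operatorname{supp}(z)$ with $|B|\le4c$ such that $1_B$ is valid and agrees with $z$ on $T$.

Since $B\cap Z=\varnothing$, all blocks meeting $B$ have unrevealed pointers. Hence the connected components of $B$ are pieces with unrevealed coins. The word $1_B$ violates at most $32c$ checks, and these belong to distinct blocks. With conditional probability at least $\ell^{-32c}$, all of them are pointed to.

Condition on any values of the pointers for which this happens. A check meets at most one component of $B$, so each component violates only checks that are pointed to. Now $X_T$ is an affine function over $\mathbb F_2$ of the unrevealed coins. It equals $(x_0\oplus z)_T$ when the coins of the components are $1$ and the other unrevealed coins are $0$. An affine function of fair coins is uniform on its image, so it takes this value with probability at least $2^{-c}$.

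Thus, given only what earlier rounds revealed, $X$ falsifies the clause with probability at least $\ell^{-33c}$.

**Step 4: repetition.** End the round by revealing the coins of all pieces meeting $T$, and the pointers of all blocks meeting those pieces. This determines $X_T$. The pieces cover at most $c\cdot121^{4c}$ coordinates, so $Z$ grows by at most
$$8c\ell\cdot121^{4c}\le\ell^{3c}.$$
We can therefore run at least $N/(2\ell^{3c})$ rounds. If $\varphi(X)=1$, the clause chosen in every round is satisfied. Hence
$$\Pr[\varphi(X)=1]\le(1-\ell^{-33c})^{N/(2\ell^{3c})}\le\exp\bigl(-N/(2\ell^{36c})\bigr).\qquad∎$$

### C.2 Accepting the heavy words

**Proposition C.2.** *Let $F$ be $F_H$ or $\mathrm{AND}_N$, and let $1\le c\le K$. If $F\circ\mathrm{OR}_K$ is an OR of $R$ $c$-CNFs, then $R\ge(K/c)^u$.*

*Proof.* Both functions have $F(0^N)=0$ and $F(1^N)=1$. Moreover, if $u$ new coordinates are presented one at a time, we can maintain a growing set $B$ that contains them and satisfies $F(1_B)=0$. For $\mathrm{AND}_N$, simply insert them. For $F_H$, take $z=1^N$ and follow each insertion by repairs until the word is valid. Lemma B.3 gives $|B|\le4u\le\delta N$, so the word is light.

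View an input as $N$ rows of $K$ bits. Identify $[K]^N$ with the inputs having exactly one $1$ in each row. All of these are accepted, so one of the CNFs, say $\varphi$, accepts at least a $1/R$ fraction of them.

Along with $B$, maintain positions $\alpha\in[K]^B$. Let $\mu$ be the fraction of extensions of $\alpha$ to $[K]^N$ that $\varphi$ accepts. Initially $B=\varnothing$ and $\mu\ge1/R$.

The input whose only ones are those specified by $\alpha$ has value $F(1_B)=0$. It therefore falsifies a clause of $\varphi$. Every accepted extension satisfies this clause, and can do so only through a $1$ in a row outside $B$. Some position in such a row is thus used by at least a $1/c$ fraction of the accepted extensions. Insert this row and fix that position, which multiplies $\mu$ by at least $K/c$. For each row added by a repair, averaging gives a position that does not decrease $\mu$.

After $u$ insertions, $(K/c)^u/R\le\mu\le1$. ∎

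## Appendix D. From depth three to every depth

### D.1 The gadget

Fix $d\ge3$ and a power of two $K$ with $\log N\le K\le N$. The indexing function $\mathrm{IND}_K$ reads $\log K$ address bits and returns the addressed one of $K$ data bits. It has a DNF with $K$ terms and a CNF with $K$ clauses.

The gadget $G$ is a tree with $d-2$ alternating levels of gates, numbered from an OR at the top. Gates at level $i$ have fan-in $M_i$, where
$$M_1=K^3,\qquad M_i=N^{4^i}\quad(i\ge2).$$
Each leaf is a copy of $\mathrm{IND}_K$ on fresh variables. In $2N$ copies of $G$, the number of nodes at level $i$ is at most
$$N^{2+4+\dots+4^{i-1}}=N^{(4^i+2)/3}\le N^{4^i/2},\tag{1}$$
where the leaves form level $d-1$.

Write each leaf in the normal form that merges with its parent. Then $G$ has depth $d-1$ and a top OR of fan-in at most $K^4$. By (1), the $2N$ copies and their negations have at most $N^{4^d}$ variables and gates.

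For $F:\{0,1\}^N\to\{0,1\}$, define a function of $2N$ variables by
$$F^+(x,v)=F(x)\vee\neg v_1\vee\dots\vee\neg v_N.$$
The variables $v$ will handle hypotheses whose output gate is an AND. Put $a=4^d+132$.

**Lemma D.1 (Lifted deceivers).** *If $g\in\mathcal D_b$ and $K^b\le N^{32}$, then $g^+\circ G$ has a depth-$d$ circuit of size at most $N^a$.*

*Proof.* A negative literal becomes an AND of circuits of depth $d-2$. A positive literal becomes an OR of at most $K^4$ circuits of depth $d-2$. Distributing the positive literals turns each term into an OR of at most $K^{4b}\le N^{128}$ AND gates of depth at most $d-1$. Merge these ORs into the output gate. Since $g^+$ has at most $2N^3$ terms, the size is at most $1+2N^{131}+N^{4^d}\le N^a$. ∎

### D.2 Removing the lower layers

**Lemma D.2 (Switching).** *Let $\rho$ be a random restriction. Suppose that fixing any free variable of any outcome, to either value, gives an outcome at least $K$ times as likely. Then a $c$-DNF or $c$-CNF restricted by $\rho$ has a decision tree of depth less than $c$, except with probability at most $(4c/K)^c$.*

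*Proof.* By negation, it suffices to treat a DNF. Its canonical tree repeatedly takes the first unfalsified term and queries all its free variables. It stops when a term is satisfied or none remains.

Suppose this tree has a path with at least $c$ queries, and keep the first $c$. They come from terms $T_1,\dots,T_j$. Let $\sigma_i$ assign the variables queried in $T_i$ the values that $T_i$ requires. Encode $\rho$ by $\rho\sigma_1\cdots\sigma_j$ together with a record. For each query, the record gives its position in its term, its answer on the path, and whether it is the last query in that term. There are at most $(4c)^c$ records.

The encoding is injective. Once $\sigma_1,\dots,\sigma_{i-1}$ have been replaced by the recorded answers, $T_i$ is the first unfalsified term, and the record identifies the variables of $\sigma_i$. Freeing all identified variables recovers $\rho$. The encoded restriction is at least $K^c$ times as likely as $\rho$, so each record accounts for probability at most $K^{-c}$. ∎

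**Lemma D.3 (Depth reduction).** *Let $S\ge N^a$, and let $c$ be an integer with $1\le c\le\sqrt K/4$ and $K^c\ge S^4$. Suppose $F^+\circ G$ has a depth-$d$ circuit of size $S$. Then $F^+\circ\mathrm{OR}_K$ is an OR of at most $S^2$ $c$-CNFs, or an AND of at most $S^2$ $c$-DNFs.*

*Proof.* Put the circuit into $d$ alternating layers by merging adjacent gates of the same type, copying gates across layers, and passing literals through unary gates. There are at most $S$ variables, so the result has at most $3dS\le S^2/4$ gates. Any event of probability at most $K^{-c/2}$ per gate therefore occurs at some gate with probability at most $1/4$.

**Step 1: reduce the bottom fan-in.** In every leaf, fix the address and all unaddressed data bits uniformly at random. The leaf becomes a single free variable.

Consider a bottom OR gate that contains $W$ data variables and no complementary literals. The AND case is dual. Exactly $j$ of its data variables remain free with probability at most $\binom WjK^{-j}$. Given the addresses, its other data literals are all false with probability $2^{-(W-j)}$. So it stays nonconstant with at least $c$ free variables with probability at most
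$$\sum_{j\ge c}\binom WjK^{-j}2^{-(W-j)}\le(2/K)^c\le K^{-c/2}.$$
Fix an outcome in which this happens at no gate. The bottom fan-in is now at most $c$.

**Step 2: remove one layer at a time.** Perform a round for each $i=d-2,d-3,\dots,2$, with no rounds when $d=3$. At the start of round $i$, three conditions hold:

- The circuit has depth $i+2$ and bottom fan-in at most $c$.
- It has at most $S^2/4$ gates above its bottom layer.
- The gadgets are intact above level $i$, and each level-$i$ gate reads at least $M_i/K^2$ free variables.

Suppose the level-$i$ gates are ANDs. For ORs, exchange $0$ and $1$. Restrict the variables of each gate independently, with probabilities proportional to the following weights.

| Outcome on a gate with $M$ variables | Number of outcomes | Weight of each |
|---|---|---|
| All variables are $1$ | $1$ | $1$ |
| One is $0$ and the rest are $1$ | $M$ | $1$ |
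| One is free and the rest are $1$ | $M$ | $1/K$ |

This distribution satisfies Lemma D.2, and $(4c/K)^c\le K^{-c/2}$. With probability at least $3/4$, all subcircuits in the bottom two layers become decision trees of depth less than $c$. Rewriting them in the opposite normal form and merging removes one layer. No gates are added above the new bottom layer.

The gadgets survive with probability $1-o(1)$. By (1), some level-$i$ gate receives the all-ones outcome with probability at most $\sqrt{M_i}\cdot K^2/M_i\le N^{-6}$. Otherwise, each gate becomes a variable or the constant $0$, which is neutral for its parent.

Each gate becomes a variable with probability at least $1/(2K)$. A parent thus expects at least $M_{i-1}/(2K)\ge K^2/2$ variables. By a Chernoff bound, it keeps at least $M_{i-1}/K^2$ of them except with probability $e^{-K^2/16}$. There are polynomially many parents and $K\ge\log N$, so all keep enough with probability $1-o(1)$. Fix an outcome that is good for both the circuit and the gadgets.

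After the last round, the circuit has depth three, top fan-in at most $S^2$, and bottom fan-in at most $c$. Each gadget is an OR of at least $K$ variables. Set the surplus variables to zero. ∎

### D.3 Proof of Theorem 4.1

Let $\gamma=1/(20000a^2)$, and let $N$ be the largest power of $16$ with $N^a\le n$. For large $n$ we have $\log n\le2a\log N$, so
$$\gamma\log^2n\le(\log^2N)/5000.\tag{2}$$

The decoy is $f=F^+\circ G$, padded to $n$ variables, where $F$ is $F_L$ or $F_H$. Replacing a deceiver $g$ by $g^+\circ G$ preserves the pointwise error bound.

In each case below, we choose $K$ and $c$ satisfying Lemma D.3. If $f\in\mathrm{AC}^0_{d,S}$, that lemma leaves two possibilities.

- **(OR)** The function $F\circ\mathrm{OR}_K$ is an OR of at most $S^2$ $c$-CNFs. This follows by setting all variables in the $v$-rows to $1$.
- **(AND)** The function $\mathrm{AND}_N\circ\mathrm{OR}_K$ is an OR of at most $S^2$ $c$-CNFs. This follows by fixing the $x$-rows so that $F=0$, and negating. Such a choice exists because $F_L(1^N)=F_H(0^N)=0$.

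**Case 1: $\log S\cdot\log\log Q\le\gamma\log^2n$.** Take $F=F_L$, $K=N$ and $c=\lceil4\log S/\log N\rceil$. Let $\ell$ be the least power of two that is at least $2\log Q$. Then $\ell\ge2^{43}$ for large $n$, and (2) gives
$$c\log\ell\le\frac{5\log S}{\log N}\cdot2\log\log Q\le\frac{\log N}{72}.$$
In particular, $\ell^{72c}\le N$, $\ell\le N^{1/4}$ and $c\le\min\{u,\sqrt K/4\}$. Also $K^c\ge S^4$.

Under (OR), set all but one variable in each row to zero. Proposition C.1 then gives $S^2\ge e^{\sqrt N/2}$. Under (AND), Proposition C.2 gives $S^2\ge2^u$. Both contradict $\log S\le\log^2N$, so $f\notin\mathrm{AC}^0_{d,S}$.

By Lemmas B.4(1) and D.1, $f$ is a decoy for $\mathrm{AC}^0_{d,n}$ with error at most $2^{-\ell}\le Q^{-2}$.

**Case 2: $\log Q\cdot\log\log S\le\gamma\log^2n$.** Take $F=F_H$, $\ell=N^{1/4}$ and $c=\lceil\log S\rceil$. Let $K$ be the least power of two that is at least $16c^2$, and put $b=\lceil20\log Q/\log N\rceil$. Then $K\ge\log N$, $c\le\sqrt K/4$ and $K^c\ge S^4$. By (2),
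$$b\log K\le\frac{21\log Q}{\log N}\cdot3\log\log S\le\frac{\log N}{72}.$$
Thus $20\le b\le(\log N)/72$ and $K^b\le N^{1/72}$.

Under either (OR) or (AND), Proposition C.2 gives $S^2\ge2^u$. However, $2\log S\le K\le N^{1/72}<u$. So $f\notin\mathrm{AC}^0_{d,S}$.

By Lemmas B.4(2) and D.1, $f$ is a decoy for $\mathrm{AC}^0_{d,n}$ with error at most $N^{-b/10}\le Q^{-2}$.

In both cases, a learner with $Q$ queries would satisfy $Q+1\ge Q^2/2$ by Proposition 4.1. This is false for large $n$. ∎

## Appendix E. Proof of Theorem 4.2

**Lower bound.** Let $r$ be the least integer with $2^r>2ks(\log s)/n$. Then $\sqrt s\le2^r\le4ks(\log s)/n$, so $\frac12\log s\le r\le n/2$ for large $n$.

For a table $T:\{0,1\}^r\to\{0,1\}^{n-r}$, define
$$f_T(x,y)=\mathbf 1[T(x)=y].$$
There are $2^{2^r(n-r)}>|\mathcal H|$ such functions, so some $f_T$ lies outside $\mathcal H$.

Apply the standard fingerprint test for equality [17]. For a uniformly random matrix $A\in\mathbb F_2^{t\times(n-r)}$, let
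$$g_A(x,y)=\mathbf 1[A\,T(x)=Ay].$$
At every input, $g_A$ differs from $f_T$ with probability at most $2^{-t}$.

Every Boolean function of $r$ bits has a fan-in-two circuit of size $O(2^r/r)$ [16]. Each bit of $A\,T(x)$ therefore costs $O(ks/n)$ gates. Each bit of $Ay$ costs $O(n)=O(ks/n)$ gates. Hence $g_A\in\mathrm{SIZE}_s$ for $t=\lfloor\kappa n/k\rfloor$ and a sufficiently small absolute constant $\kappa$. If $t=0$, the claimed bound is trivial. Otherwise, Proposition 4.1 gives $Q+1\ge2^{t-1}\ge2^{\kappa n/k}/4$.

**Upper bound.** Let $t$ be the largest odd integer at most $k/2$, so that $t\ge k/6$. Put $\eta=2^{-2(n+1)/t}/4$. The majority of $t$ independent uniform members of $V$ has size $ts+O(t)\le ks$. At an input where $V$ has a $(1-\eta)$-majority, it disagrees with that majority with probability at most $2^t\eta^{t/2}=2^{-n-1}$. A union bound gives the hypothesis required by Lemma A.1. Since $\log|\mathrm{SIZE}_s|=O(s\log s)$, the learner makes $2^{O(n/k)}s\log s$ queries. ∎
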